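\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\renewcommand{\dim}{\mathrm{dim}}
\newcommand{\ddim}{\mathrm{Dim}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\uh}{{\upharpoonright}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\title{Overlaps and the Dimension of Points in Self-Similar Fractal Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lutz and Mayordomo in Euclidean space, and Porter in fractal trees, expressed the effective dimension and strong dimension of a point of a self-similar fractal in terms of its coding sequence. Both results require the pieces of the fractal to be separated. For every finite computable system of contracting similarities of either space, we show that the largest error in these formulas is exactly a combinatorial overlap exponent. We evaluate this exponent for $m$-ary trees generated by $m$-adic affine maps with algebraic slopes and arbitrary translations. If such a system is computable, $m$ is a prime power, and the similarity dimension is at most $1$, then every point has a coding that satisfies both formulas, whatever the overlaps, and all codings do so if and only if there are no exact overlaps. For other $m$ we find the sharp threshold that replaces $1$. We also characterize the decidable infinite prefix codes for which each formula holds.
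\end{abstract}

\maketitle

\section{Opening}

Let $F$ be a computably self-similar fractal with similarity dimension $s$, and let $\mu$ be the natural measure on its coding sequences. The \emph{Lutz/Mayordomo formulas} for a point $x\in F$ with coding $y$ are
\begin{equation}\tag{LM}\label{LM}
\dim(x)=s\cdot\dim^\mu(y),\qquad \ddim(x)=s\cdot\ddim^\mu(y).
\end{equation}
Lutz and Mayordomo \cite{LM} proved them in Euclidean space under the open set condition. Porter \cite[Theorem 4.2]{Por} proved them for the fractal tree generated by a finite prefix-free set of strings over an alphabet of size $m$. In both cases a point has boundedly many candidate codings at each scale, so it carries as much information as its coding.

Here we allow the pieces of $F$ to overlap. If sequences are read as $m$-adic integers, prefixing a string $\tau$ is the map $x\mapsto m^{|\tau|}x+b$ for an integer $b$. Porter's trees are thus instances of \emph{affine} fractal trees, in which we permit any algebraic slope of the form $m^\ell\cdot(\text{unit})$ and any translation. The translations may be transcendental, and they may be arbitrarily well approximated by values that make pieces coincide. We prove the following for computable systems.

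\begin{enumerate}
\item For any finite system of contracting similarities of sequence space or Euclidean space, the largest error in each formula of \eqref{LM} equals an overlap exponent $\gamma$, and one coding attains both errors (Theorem \ref{thm-error}).
\item For affine trees with algebraic slopes, $\gamma$ is determined by exact coincidences among compositions of the maps (Theorem \ref{thm-gamma}). When $m$ is a prime power, \eqref{LM} holds for all codings if and only if distinct compositions are distinct maps and $s\le1$ (Corollary \ref{cor-pp}).
\item Let $q$ be the smallest of the prime powers in the factorization of $m$. In an affine tree with algebraic slopes and $s\le\log_m q$, \emph{every} point satisfies
\[
\dim(x)=s\cdot\min_y\dim^\mu(y),\qquad \ddim(x)=s\cdot\min_y\ddim^\mu(y),
\]
where $y$ ranges over the codings of $x$. No separation is assumed. The same holds, with no bound on $s$, for the tree generated by any finite set of at least two nonempty strings (Theorem \ref{thm-main}). If $m$ is not a prime power, the constant $\log_m q$ cannot be increased (Proposition \ref{prop-sharp}).
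\item For a decidable infinite prefix-free set of generators, the first formula holds for all codings exactly when the generating tree has subexponentially many terminal nodes at each depth. The second holds exactly when it has subexponentially many nodes at each depth (Theorem \ref{thm-infinite}).
\end{enumerate}

Section \ref{sec-background} fixes notation, and Section \ref{sec-picture} discusses earlier work. We prove (1) in Section \ref{sec-error}. Section \ref{sec-affine} contains the main argument, a counting theorem for subshifts, from which we deduce (2) and (3). Section \ref{sec-infinite} proves (4).

\section{Background}\label{sec-background}

Let $\Sigma_m=\{0,\dots,m-1\}$ with $m\ge2$. We write $\Sigma_m^*$ and $\Sigma_m^\infty$ for the finite and infinite sequences over $\Sigma_m$, and $x\uh n$ for the first $n$ symbols of $x$. Two sequences whose longest common prefix has length $j$ are at distance $m^{-j}$. Logarithms without a subscript are to base $2$. We use standard properties of prefix-free complexity $K$, including symmetry of information; see \cite{DH}.

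Let $\mathcal X$ be $\Sigma_m^\infty$ or $\R^D$, with $m=2$ in the second case. Let $G_n$ be the grid $\{\sigma0^\infty:|\sigma|=n+1\}$ or $(2^{-n}/D)\Z^D$, respectively, and put $G_n(x)=\{g\in G_n:\dist(g,x)<m^{-n}\}$. This set has bounded size and contains a point within $m^{-n}/2$ of $x$. With $K_n(x)=\min\{K(g):g\in G_n(x)\}$, the \emph{effective dimension} and \emph{effective strong dimension} of $x$ are
\[
\dim(x)=\liminf_{n\to\infty}\frac{K_n(x)}{n\log m},\qquad
\ddim(x)=\limsup_{n\to\infty}\frac{K_n(x)}{n\log m}.
\]
Up to $O(\log n)$, the quantity $K_n(x)$ is $K(x\uh n)$ in sequence space and the complexity at precision $n$ of \cite{LM} in $\R^D$.

A \emph{system} is a list of maps $f_0,\dots,f_{k-1}:\mathcal X\to\mathcal X$, $k\ge2$, where $f_i$ multiplies all distances by $m^{-\ell(i)}$ for some $\ell(i)>0$. It is \emph{computable} if the maps are. We extend the \emph{length function} $\ell$ additively to words, call $\ell(w)$ the \emph{cost} of $w$, and put $\ell_{\max}=\max_i\ell(i)$. For $w=w_0\cdots w_{j-1}$ let $f_w=f_{w_0}\circ\dots\circ f_{w_{j-1}}$. An \emph{exact overlap} is a pair of distinct words with $f_w=f_{w'}$.

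For $y\in\Sigma_k^\infty$, the limit $\pi(y)=\lim_jf_{y\uh j}(x_0)$ does not depend on $x_0$. We call $y$ a \emph{coding} of $\pi(y)$, and put $F=\pi(\Sigma_k^\infty)$. If the system is computable, so is $\pi$. The \emph{similarity dimension} $s$ solves $\sum_im^{-s\ell(i)}=1$, so $s\log m$ is the channel capacity of $\ell$ \cite{Por}. Let $\mu$ be the Bernoulli measure $\mu(w)=m^{-s\ell(w)}$. Then $\dim^\mu(y)$ and $\ddim^\mu(y)$ are the lower and upper limits of $K(y\uh j)/(-\log\mu(y\uh j))$.

Let $W_n$ consist of the words of cost at least $n$ whose proper prefixes have cost less than $n$. Since $\sum_{w\in W_n}\mu(w)=1$, the size of $W_n$ is within a constant factor of $m^{sn}$. Each $y$ has a unique prefix $y[n]$ in $W_n$. Its cost is $n+O(1)$, and every prefix of $y$ differs from some $y[n]$ by boundedly many letters. Hence
\begin{equation}\label{eq-rate}
s\cdot\dim^\mu(y)=\liminf_{n\to\infty}\frac{K(y[n])}{n\log m},\qquad
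s\cdot\ddim^\mu(y)=\limsup_{n\to\infty}\frac{K(y[n])}{n\log m}.
\end{equation}

\section{The bigger picture}\label{sec-picture}

The closest results on individual points are those of \cite{LM} and \cite{Por}. Dinowitz \cite{Din} has since related effective dimension to orbit complexity for conformal expanding maps, where a point determines its own orbit. For infinitely many generators, Staiger \cite{Sta} bounded the maximal complexity of the generated sequences. Nandakumar, Akhil S and Vishnoi \cite{NAV} showed that effective dimension can change under continued fraction coding.

Overlaps have mostly been studied in classical fractal geometry on the real line.
\begin{itemize}
\item Under exponential separation, Hochman \cite{Hoc} computed the dimension of self-similar measures and Shmerkin \cite{Shm} computed their $L^q$ dimensions.
\item Under the same hypothesis, Shmerkin's theorem has been used to count overlapping pieces \cite{BF}, to treat ergodic measures \cite{JR}, and to bound the dimension of the set of codings of a point \cite{SX}.
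\item Rapaport \cite{Rap} proved the exact overlaps conjecture for algebraic ratios and arbitrary translations. The full conjecture on the line was settled in 2026 by OpenAI \cite{OAI} and by Kittle and Kogler \cite{KK}.
\end{itemize}
In the $p$-adic setting, Hare and V\'avra \cite{HV} studied self-similar sets by means of finite automata.

The theorems of \cite{Rap,OAI,KK} describe almost every coding for a Bernoulli measure. A statement about every point has to control the worst cluster of pieces, whose words need not have any independence. From \cite{OAI,KK}, and in particular from the variance summation argument in \cite{KK}, we borrow the idea of making blocks of very different lengths fluctuate at one common scale. We carry it out inside a worst cluster, with a resampling process that supplies the missing independence. The argument applies to every subshift and uses no inverse theorem from additive combinatorics. Algebraicity enters the counting only through Lemma \ref{lem-val}, a linear-algebra argument in the spirit of \cite{Rap}. We do not know whether the results of Section \ref{sec-affine} hold for transcendental slopes.

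\section{Coding with overlaps and the error in the formulas}\label{sec-error}

\subsection{The overlap exponent}

\begin{dfn}
For an infinite set $\cK\subseteq\Sigma_k^*$ closed under prefixes, let
\[
N_n(\cK)=\max_{x\in\mathcal X}\#\{w\in\cK\cap W_n:\dist(x,f_w(F))\le m^{-n}\},\qquad
\gamma(\cK)=\limsup_{n\to\infty}\frac{\log_mN_n(\cK)}n.
\]
The \emph{overlap exponent} of the system is $\gamma=\gamma(\Sigma_k^*)$.
\end{dfn}

\begin{lem}\label{lem-K}
Suppose that the system is computable, and that $\cK$ is decidable and contains all prefixes of $y$. Let $x=\pi(y)$. Then, up to terms $O(\log n)$,
\[
K_n(x)+\min_{g\in G_n(x)}K(y[n]\mid g)\ \le\ K(y[n])\ \le\ K_n(x)+\log N_n(\cK).
\]
\end{lem}

\begin{proof}
From $n$, $y[n]$ and boundedly many further letters of $y$ we can compute some $g\in G_n(x)$. So $K(g,y[n])\le K(y[n])+O(\log n)$, and symmetry of information gives the first inequality.

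For the second, take $g\in G_n(x)$ of least complexity. With $O(\log n)$ bits, specify $n$, the last letter of $y[n]$, and the number of occurrences of each letter in $y[n]$. Every word with these data lies in $W_n$. We can enumerate those that belong to $\cK$ and satisfy $\dist(g,f_w(F))<m^{-n}$, since this inequality holds exactly when $\dist(g,\pi(wv0^\infty))<m^{-n}$ for some word $v$. The list contains $y[n]$ and has at most $N_n(\cK)$ entries.
\end{proof}

\subsection{The exact error}

\begin{thm}\label{thm-error}
For every computable system on $\Sigma_m^\infty$ or $\R^D$ and every $y\in\Sigma_k^\infty$, the numbers
\[
s\cdot\dim^\mu(y)-\dim(\pi(y))\qquad\text{and}\qquad s\cdot\ddim^\mu(y)-\ddim(\pi(y))
\]
lie in $[0,\gamma]$. For some $y$ both equal $\gamma$. In particular, each formula of \eqref{LM} holds for all codings if and only if $\gamma=0$.
\end{thm}

\begin{proof}
The first assertion follows from Lemma \ref{lem-K} and \eqref{eq-rate}. For the second we may assume $\gamma>0$. We first adapt Furstenberg's construction of microsets \cite{Fur}.

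\medskip
\noindent\emph{Claim:} There are $x\in F$ and a probability measure $\nu$ on $\pi^{-1}(x)$ with $\nu(v)\le m^{-\gamma\ell(v)}$ for all words $v$.
\medskip

Fix $0<\beta<\gamma$ and $R\in\N$. A word of cost at least $n-R$ is comparable with at most $C_R$ members of $W_n$, where $C_R$ does not depend on $n$. Choose $n>R$ with $N_n(\Sigma_k^*)>C_Rm^{\beta(n+R\ell_{\max})}$, and a set $\mathcal C\subseteq W_n$ that attains $N_n(\Sigma_k^*)$. Let $\nu_0$ be uniform on $\{w0^\infty:w\in\mathcal C\}$.

Call $u$ \emph{heavy} if $\nu_0(u)\ge m^{-\beta\ell(u)}$. The empty word is heavy, and no word with cost in $[n-R,n+R\ell_{\max}]$ is heavy. Among heavy words of cost less than $n-R$, let $u$ have the greatest cost. Then $uv$ is not heavy for $1\le|v|\le R$. So the measure $\nu_1(v)=\nu_0(uv)/\nu_0(u)$ satisfies $\nu_1(v)\le m^{-\beta\ell(v)}$ for $|v|\le R$. The image under $\pi$ of the support of $\nu_0$ has diameter $O(m^{-n})$. For $\nu_1$ this diameter is therefore $O(m^{-R})$, with a constant depending only on $F$. A weak limit point of the measures $\nu_1$, as $\beta\to\gamma$ and $R\to\infty$, proves the claim.

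Only $O(m^{\gamma n}/n^2)$ words $w\in W_n$ satisfy $K(w\mid g)\le\gamma n\log m-2\log n$ for some $g\in G_n(x)$. Each has $\nu(w)\le m^{-\gamma n}$. By the Borel--Cantelli lemma, for $\nu$-almost every $y$ the prefix $y[n]$ is such a word for only finitely many $n$. For these $y$, Lemma \ref{lem-K} gives $K(y[n])=K_n(x)+\gamma n\log m+o(n)$. Now apply \eqref{eq-rate}.
\end{proof}

For prefix codes and under the open set condition, $N_n(\Sigma_k^*)$ is bounded, so we recover \eqref{LM} in the settings of \cite{Por} and \cite{LM}. We can also go beyond the open set condition on $\R$. A system on $\R$ is \emph{exponentially separated} if, for some $c>0$ and infinitely many $j$, distinct words of length $j$ give maps whose slopes or translations differ by at least $c^j$. For such systems, Barral and Feng \cite[Theorem 1.3]{BF} deduced from \cite{Shm} that $\gamma=0$ if and only if $s\le1$.

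\begin{cor}
A computable, exponentially separated system on $\R$ satisfies \eqref{LM} for all codings if and only if $s\le1$.
\end{cor}

\section{A symbolic dynamics perspective on affine fractal trees}\label{sec-affine}

\subsection{Affine trees and labeled languages}

Identify $x\in\Sigma_m^\infty$ with $\sum_jx(j)m^j$ in the ring $\Z_m=\varprojlim\Z/m^n\Z$. For $x\ne0$, let $\val(x)$ be the largest $t$ with $x\in m^t\Z_m$. Write $d\parallel m$ if $d$ divides $m$ and is coprime to $m/d$. In that case $\Z_m=\Z_d\times\Z_{m/d}$, where $\Z_1$ is the zero ring. The \emph{components} of $m$ are the prime powers $q>1$ with $q\parallel m$.

A system is \emph{affine} if $f_i(x)=a_ix+b_i$, where $b_i\in\Z_m$ and the slope $a_i$ is $m^{\ell(i)}$ times a unit. A slope is \emph{algebraic} if it is a root of a nonzero integer polynomial. Write $f_w(x)=a_wx+b_w$. For $w\in W_n$, the condition $\dist(x,f_w(F))\le m^{-n}$ says that $b_w\equiv x\pmod{m^n}$.

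We first treat letters of cost $1$, but allow the words to come from any subshift. Let $A$ be a finite alphabet, and label each $e\in A$ with a map $\phi_e(x)=a(e)x+b(e)$ of $\Z_m$, where $a(e)$ is algebraic and is $m$ times a unit. Write $\phi_z(x)=a(z)x+b(z)$ for the composition along a word $z$, so that
\begin{equation}\label{eq-cocycle}
b(uv)=b(u)+a(u)b(v).
\end{equation}
Let $\cL\subseteq A^*$ be infinite and closed under taking factors (contiguous subwords), and let $\cL_n=\cL\cap A^n$. For $d\parallel m$, let
\begin{itemize}
\item $M_n(d)$ be the largest number of words in $\cL_n$ with translations congruent modulo $d^n$;
\item $E_n(d)$ be the largest number of words in $\cL_n$ that induce the same map on $\Z_d$.
\end{itemize}
By \eqref{eq-cocycle}, $M_{n+n'}(d)\le M_n(d)M_{n'}(d)$. So we may define
\[
\kappa(d)=\lim_n\frac{\log M_n(d)}n=\inf_n\frac{\log M_n(d)}n,\qquad
\varepsilon(d)=\limsup_n\frac{\log E_n(d)}n.
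\]
Our aim is to express $\kappa(m)$, which counts approximate coincidences, through the numbers $\varepsilon(d)$, which count exact ones.

\subsection{Three lemmas}

\begin{lem}\label{lem-val}
There is $C\ge1$ such that, for all $n\ge1$, the set
\[
S_n=\{\val(b(u)-b(u')):u,u'\in A^n,\ b(u)\ne b(u')\}
\]
is covered by $C$ intervals of $n$ consecutive integers.
\end{lem}

\begin{proof}
Fix a prime $p$ dividing $m$ and project to $\Q_p$, with valuation $v_p$. The slopes generate a number field. The span of the translations over this field has finite dimension $r$ over $\Q$. In a fixed basis, multiplication by each slope is a rational matrix. Hence, for a fixed integer $\Delta\ge1$, the vectors $\Delta^n(b(u)-b(u'))$ have integer coordinates of size $2^{O(n)}$.

By Cramer's rule, any $r+1$ nonzero differences $x_0,\dots,x_r$ satisfy a nontrivial relation $\sum c_ix_i=0$ with integers $|c_i|\le2^{O(n)}$. Two nonzero terms of this sum have the same valuation, so $|v_p(x_i)-v_p(x_j)|=O(n)$ for some $i\ne j$. The $p$-adic valuations of the nonzero differences are therefore covered by $r$ intervals of length $O(n)$. Finally, each nonzero $x\in\Z_m$ has $\val(x)=\lfloor v_p(x)/v_p(m)\rfloor$ for some prime $p$ dividing $m$.
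\end{proof}

A \emph{splitting set of rank $0$} is a singleton in $\Z_m$. A \emph{splitting set of rank $h+1$} is a union of two splitting sets of rank $h$ that, for some $t$, lie in two different classes modulo $m^{t+1}$ and in the same class modulo $m^t$. For $x$ in a splitting set $Y$ of rank $h$, the numbers $\val(x-x')$ with $x'\in Y\setminus\{x\}$ take exactly $h$ values. We call them the \emph{splitting depths} of $x$.

Whether $t$ is a splitting depth of $x$ depends only on the set $\{x'\in Y:x'\equiv x\bmod m^t\}$. If it is one, this set is divided equally between two classes modulo $m^{t+1}$. The next lemma is a version of the Sauer--Shelah lemma for trees; compare \cite{Bha}.

\begin{lem}\label{lem-split}
Let $0<\theta<1$. Suppose that a finite set $Y\subseteq\Z_m$ contains no splitting set of rank $h$, and that $\val$ takes at most $r$ values on its nonzero differences. Then $|Y|\le(1+m\theta)^r\theta^{-h}$.
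\end{lem}

\begin{proof}
We use induction on $r$. The bound is trivial if $|Y|\le1$, which covers $r=0$ and $h=0$. Otherwise let $t$ be the least valuation of a difference. Modulo $m^{t+1}$, the set $Y$ falls into at most $m$ classes, each with at most $r-1$ valuations. At most one class contains a splitting set of rank $h-1$. Thus $|Y|\le(1+m\theta)^{r-1}(\theta^{-h}+m\theta^{1-h})$.
\end{proof}

\begin{lem}\label{lem-smooth}
For each $L\ge1$ and $\delta>0$ there is $B$ with the following property. Let $X$ be a sum of independent random elements of $\Z/m^L\Z$, at least $B$ of which are, modulo $m$, uniformly distributed on two values. Then for some component $q$ of $m$ and all $x$,
\[
\Pr[X=x]\le q^{1-L}\Pr[X\equiv x\bmod(m/q)^L]+\delta.
\]
\end{lem}

\begin{proof}
For some component $q$, at least $B/m$ of the summands are uniform on two values modulo $q$. Let $\Gamma$ be the subgroup of elements divisible by both $q$ and $(m/q)^L$. It has order $q^{L-1}$, and it lies in the subgroup generated by any element not divisible by $q$.

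Let $X_i$ be one of these summands and $X_i'$ an independent copy. With probability $1/2$, the difference $X_i-X_i'$ is not divisible by $q$. So every character $\chi$ that is nontrivial on $\Gamma$ satisfies
\[
|\mathbb E\chi(X_i)|^2=\mathbb E\,\mathrm{Re}\,\chi(X_i-X_i')\le\lambda:=\tfrac12\bigl(1+\cos(2\pi/m^L)\bigr)<1.
\]
In the Fourier inversion formula for $\Pr[X=x]$, these characters contribute at most $\lambda^{B/(2m)}$, which is below $\delta$ for large $B$. The remaining characters contribute exactly $\Pr[X\in x+\Gamma]/|\Gamma|$.
\end{proof}

\subsection{Resampling a largest cluster}

\begin{prop}\label{prop-key}
We have $\kappa(m)\le\max\{\varepsilon(m),\ \max_q(\kappa(m/q)-\log q)\}$, where $q$ ranges over the components of $m$.
\end{prop}

If the inequality fails, most words in a largest cluster contain many blocks that can be exchanged for others with nearly, but not exactly, the same translation. We make these exchanges at random while shortening the word one letter at a time. Lemma \ref{lem-smooth} will show that entropy is lost too slowly to reach zero when the word becomes empty.

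\begin{proof}
Write $\kappa=\kappa(m)$, $M_n=M_n(m)$ and $E_n=E_n(m)$. Suppose that the right side is less than $\kappa-3\eta$ for some $\eta>0$. Then $\kappa>3\eta$, since $\varepsilon(m)\ge0$.

\medskip\noindent\emph{Step 1: Constants.}
Take $C$ from Lemma \ref{lem-val}. Choose $\theta\in(0,1)$ with $(1+m\theta)^C\le2^{\eta/2}$. Then choose $c$, the reciprocal of a positive integer, with $\theta^{-2c}\le2^{\eta/2}$. Put $\rho=c/(6C)$. Choose $L$ so that, for every component $q$,
\begin{equation}\label{eq-L}
\log M_L\le(\kappa+\rho\eta/2)L,\qquad q^{1-L}M_L(m/q)+1\le2^{(\kappa-2\eta)L}.
\end{equation}
Take $B$ from Lemma \ref{lem-smooth} with $\delta=|A|^{-L}$, and an integer $J\ge6B/c$. Choose a multiple $n_1$ of $1/c$ so large that
\[
cn_1\ge L,\qquad 1/n_1\le\eta/8,\qquad L/n_1\le\rho/2,\qquad (L/n_1)\log|A|\le\rho\eta/4,
\]
and so that, for all $n\ge n_1$,
\begin{equation}\label{eq-n}
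M_n\le2^{(\kappa+\eta/2)n},\qquad (n+1)^{|A|}\,2^{2n/n_1}\,2^{\eta n}E_n\le2^{(\kappa-\eta)n}.
\end{equation}
Given $n_j$, let $R_j\ge2n_j$ be an integer upper bound for $S_{n_j}$. Let $n_{j+1}$ be a multiple of $n_j$ with
\begin{equation}\label{eq-gap}
cn_{j+1}>R_j+L.
\end{equation}
We use the levels $j=1,\dots,J$. A \emph{block of level $j$} is an interval of positions $[i,i+n_j)$ with $i$ a multiple of $n_j$. Any two blocks are nested or disjoint. Finally, $N$ is a multiple of $n_J$ that tends to infinity while all the other constants stay fixed.

\medskip\noindent\emph{Step 2: Rich words.}
By recursion on $j$ we declare some words of length $n_j$ \emph{rich}. The \emph{profile} of a word of length $n_j$ records which of its blocks of lower levels carry rich words. There are at most $2^{2n_j/n_1}$ profiles and at most $(n_j+1)^{|A|}$ slopes.

Consider subsets of $\cL_{n_j}$ whose words have a common slope and profile, and whose translations are distinct, are congruent modulo $m^{n_j}$, and form a splitting set of rank $2cn_j$. Fix a maximal disjoint family of such subsets and call its members \emph{bundles}. A word is rich if it lies in a bundle, and \emph{poor} otherwise. A rich word inherits $2cn_j$ splitting depths from its bundle. They belong to $S_{n_j}$ and are at least $n_j$, so at least $cn_j$ of them lie in $[(1+c)n_j,R_j]$.

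Fix a slope, a profile and a class modulo $m^{n_j}$. By maximality, the translations of the corresponding poor words of $\cL_{n_j}$ contain no splitting set of rank $2cn_j$. By Lemmas \ref{lem-val} and \ref{lem-split}, there are at most $2^{\eta n_j}$ such translations. Each comes from at most $E_{n_j}$ of the words. By \eqref{eq-n}, at most $2^{(\kappa-\eta)n_j}$ poor words of $\cL_{n_j}$ have their translation in a given class modulo $m^{n_j}$.

Choose $\xi\in\Z_m$ such that $\mathcal C=\{z\in\cL_N:b(z)\equiv\xi\bmod m^N\}$ has $M_N\ge2^{\kappa N}$ members. For $z\in\mathcal C$, the letters before a block of level $j$ determine the translation of that block modulo $m^{n_j}$, by \eqref{eq-cocycle}. So the number of $z\in\mathcal C$ in which at least half of the blocks of level $j$ are poor is at most
\[
2^{N/n_j}\,2^{(\kappa-\eta)N/2}\,2^{(\kappa+\eta/2)N/2}\le2^{(\kappa-\eta/8)N}.
\]
Let $\mathcal G$ be the set of $z\in\mathcal C$ in which at least half of the blocks of each level are rich. For large $N$ we have $|\mathcal G|\ge2^{\kappa N-1}$.

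\medskip\noindent\emph{Step 3: The process.}
A block $[i,i+n_j)$ is \emph{active at time $t$} if $(1+c)n_j\le t-i\le R_j$. A block of level $j$ that is active at some time in $[t,t+L)$ lies in $[t-R_j,t+L-cn_j)$. By \eqref{eq-gap} and $cn_1\ge L$, we obtain:
\begin{equation}\label{eq-disjoint}
\text{the blocks active at some time in $[t,t+L)$ are disjoint and lie in $[0,t)$.}
\end{equation}
To \emph{resample at time $t$}, treat the active blocks independently. If an active block $[i,i+n_j)$ carries a rich word $u$, replace it by a word chosen uniformly among the $u'$ in its bundle with $b(u')\equiv b(u)\pmod{m^{t-i}}$. Leave everything else unchanged. This picks a uniform member of an equivalence class, so its transition matrix is symmetric.

Let $Z_N$ be uniform on $\mathcal G$. For $t=N-1,\dots,0$, obtain $Z_t$ from $Z_{t+1}$ by resampling at time $t$. Every block of level $1$ always carries a word of $\cL$. A replacement at time $t$ preserves the slope of its block, so by \eqref{eq-cocycle} it changes the translation of the whole word by a multiple of $m^t$. Hence the prefix $Y_t=Z_t\uh t$ satisfies
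\begin{equation}\label{eq-match}
b(Y_t)\equiv\xi\pmod{m^t}.
\end{equation}
A block $[i,i+n_j)$ \emph{splits at time $t$} if it is active at time $t$ and its word in $Z_t$ is rich with splitting depth $t-i$. Call $t$ \emph{smooth} if at least $B$ blocks split at time $t$. This event is determined by $Y_t$.

\medskip
\noindent\emph{Claim:} For large $N$, every run of the process has at least $\rho N$ smooth times in $[0,N)$.
\medskip

Let $I=[i,i+n_j)$ be rich in $Z_N$, with $i+R_j<N$. By \eqref{eq-gap}, larger blocks containing $I$ are active only at times greater than $i+R_j$. Resampling them preserves their profiles, so $I$ carries a rich word $u$ when it becomes active. Again by \eqref{eq-gap}, smaller blocks inside $I$ are active only at times less than $i+(1+c)n_j$. So while $I$ is active, only its own resampling affects it. At each such time $t$, its word lies in the bundle of $u$ and has translation congruent to $b(u)$ modulo $m^{t-i}$. Thus $I$ splits at every active time $t$ for which $t-i$ is a splitting depth of $u$. There are at least $cn_j$ such times.

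Each level has at least $N/(2n_j)-O(1)$ such blocks, so for large $N$ there are at least $cJN/3$ splittings in total. By Lemma \ref{lem-val}, at most $C$ blocks of each level split at any one time. If $N'$ times are smooth, then $CJN'+BN\ge cJN/3$. Since $B\le cJ/6$, we get $N'\ge\rho N$, which proves the claim.

\medskip\noindent\emph{Step 4: Entropy lost in $L$ steps.}
Fix $0\le t\le N-L$. By \eqref{eq-disjoint}, the resamplings at times $t+L-1,\dots,t$ involve only the first $t$ letters. Let $P$ be their combined transition matrix on $A^t$. For a possible value $u'$ of $Y_t$, put
\[
\sigma_t(u')=\sum_{uv}P(u,u'),
\]
where $uv$ ranges over the possible values of $Y_{t+L}$, with $|u|=t$. Let $p_t$ be the law of $Y_t$, and let $H$ denote Shannon entropy. We have
\[
\mathbb E\,\frac{p_t(Y_t)}{p_{t+L}(Y_{t+L})\,\sigma_t(Y_t)}=\sum_{u'}\sum_{uv}\frac{P(u,u')\,p_t(u')}{\sigma_t(u')}=1.
\]
Jensen's inequality therefore gives
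\begin{equation}\label{eq-entropy}
H(Y_{t+L})-H(Y_t)\le\mathbb E\log\sigma_t(Y_t).
\end{equation}
Since $P$ is doubly stochastic, $\sigma_t\le|A|^L$. The same argument for a single step gives $H(Y_{t+1})-H(Y_t)\le\log|A|$ for all $t<N$.

Call $t$ \emph{regular} if $[t,t+L)$ lies inside a block of level $1$. For regular $t$ we improve the bound on $\sigma_t$. Each resampling is symmetric, so $P(\cdot,u')$ is the law of the word $U$ obtained from $u'$ by resampling in the reverse order $t,t+1,\dots,t+L-1$. We have $a(U)=a(u')$ and $b(U)\equiv\xi\pmod{m^t}$. So we may define
\[
X=\frac{\xi-b(U)}{a(u')}\bmod m^L.
\]
Every possible value $uv$ of $Y_{t+L}$ has $v\in\cL_L$. By \eqref{eq-cocycle} and \eqref{eq-match},
\begin{equation}\label{eq-sigma}
\sigma_t(u')\le\sum_{v\in\cL_L}\Pr[X\equiv b(v)\bmod m^L]\le M_L.
\end{equation}

Suppose also that $u'$ makes $t$ smooth. By \eqref{eq-disjoint}, the resampled blocks evolve independently, and their slopes do not change. So $X$ is a constant plus independent terms, one for each block. Consider a block that starts at $i$ and splits at time $t$. The first resampling makes its translation uniform on two classes modulo $m^{t-i+1}$, and the later ones preserve the class. Its term in $X$ is the change in its translation, divided by $m^{t-i}$ and multiplied by a fixed unit. This term is therefore uniform on two values modulo $m$. Applying Lemma \ref{lem-smooth} to the sum in \eqref{eq-sigma}, and then using \eqref{eq-L} and $M_L\ge2^{\kappa L}$, we get
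\begin{equation}\label{eq-gain}
\sigma_t(u')\le\max_q q^{1-L}M_L(m/q)+1\le2^{-2\eta L}M_L.
\end{equation}

\medskip\noindent\emph{Step 5: Summation.}
Sum \eqref{eq-entropy} over $0\le t\le N-L$. The left side telescopes to
\[
\sum_{t=N-L+1}^NH(Y_t)-\sum_{t=0}^{L-1}H(Y_t)\ge L\kappa N-O(1),
\]
by $H(Y_N)\ge\kappa N-1$ and the single-step bound. At most $LN/n_1$ of the times are not regular. By the claim, at least $\rho N/2-L$ of them are both regular and smooth in every run. So \eqref{eq-sigma} and \eqref{eq-gain} give
\[
L\kappa N-O(1)\le\frac{LN}{n_1}\,L\log|A|+N\log M_L-2\eta L\Bigl(\frac{\rho N}2-L\Bigr).
\]
Divide by $LN$ and let $N\to\infty$. We obtain $\kappa\le\rho\eta/4+(\kappa+\rho\eta/2)-\rho\eta<\kappa$, a contradiction.
\end{proof}

\subsection{Evaluating the overlap exponent}

We return to an affine system with unequal costs. For $\cK\subseteq\Sigma_k^*$ and $d\parallel m$, let $E_n(\cK,d)$ be the largest number of words $w\in\cK\cap W_n$ for which the maps $f_w$ agree on $\Z_d$. Put
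\[
e_d(\cK)=\limsup_n\frac{\log_mE_n(\cK,d)}n,\qquad e_d=e_d(\Sigma_k^*).
\]
Note that $e_d(\cK)\le e_1=s$.

\begin{thm}\label{thm-gamma}
For every affine system on $\Z_m$ with algebraic slopes, and every infinite $\cK\subseteq\Sigma_k^*$ closed under taking factors,
\[
\gamma(\cK)=\max_{d\parallel m}\bigl(e_d(\cK)-\log_m(m/d)\bigr).
\]
\end{thm}

\begin{proof}
We first show that every labeled language as above satisfies
\begin{equation}\label{eq-kappa}
\kappa(m)=\max_{d\parallel m}\bigl(\varepsilon(d)-\log(m/d)\bigr).
\end{equation}
Sorting translations by their classes modulo $(m/d)^n$ gives $M_n(m)\ge E_n(d)(m/d)^{-n}$, which is the lower bound. The upper bound follows from Proposition \ref{prop-key} by induction on the number of components, starting from $\kappa(1)=\varepsilon(1)$. The induction applies because the image of each slope in $\Z_{m/q}$ is algebraic and is $m/q$ times a unit.

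Now let $A=\Sigma_k\cup\{*\}$, with $\phi_*(x)=mx$ and $\phi_i(x)=m^{1-\ell(i)}a_ix+b_i$. Pad a word by writing $\ell(i)-1$ stars after each letter $i$. The composition along the padding of $w$ is $f_w$. Let $\cL$ consist of the factors of padded words of $\cK$.

For $n\ge\ell_{\max}$, each $z\in\cL_n$ consists of $j$ stars followed by the padding of a unique $w\in\cK\cap W_{n-j}$ with its last $j'$ stars removed, where $j,j'<\ell_{\max}$. Every $w\in\cK\cap W_n$ occurs with $j=0$. We have $b(z)=m^jb_w$ and $m^{j'}a(z)=m^ja_w$. There are boundedly many pairs $(j,j')$, so $\kappa(m)=\gamma(\cK)\log m$ and $\varepsilon(d)=e_d(\cK)\log m$. The theorem follows from \eqref{eq-kappa}.
\end{proof}

Theorems \ref{thm-error} and \ref{thm-gamma} give the largest error in \eqref{LM} for every $m$. Observe that $e_m=0$ exactly when there are no exact overlaps. Indeed, if $f_u=f_v$ with $u\ne v$, then $\ell(u)=\ell(v)$, and the $2^j$ words in $\{u,v\}^j\subseteq W_{j\ell(u)}$ all give the same map.

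\begin{cor}\label{cor-pp}
Let $m$ be a prime power. For a computable affine system with algebraic slopes, the largest error in each formula of \eqref{LM} is $\max\{e_m,s-1\}$. Each formula holds for all codings if and only if there are no exact overlaps and $\sum_im^{-\ell(i)}\le1$.
\end{cor}

For example, the maps $5x$, $5x+1$, $5x+\beta$ of $\Z_5$ satisfy \eqref{LM} at all codings for every computable $\beta\notin\Q$. No Diophantine condition on $\beta$ is needed.

\subsection{Deriving the formulas in the presence of exact overlaps}

\begin{thm}\label{thm-main}
Let $q$ be the least component of $m$. Consider a computable affine system on $\Z_m$ with algebraic slopes that satisfies at least one of the following:
\begin{itemize}
\item[(a)] $s\le\log_mq$, that is, $\sum_iq^{-\ell(i)}\le1$;
\item[(b)] the upper box dimension of $F$ is less than $\log_mq$;
\item[(c)] each $f_i$ prefixes a nonempty string $\tau_i$.
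\end{itemize}
Then for every $x\in F$,
\[
\dim(x)=s\cdot\min_{y\in\pi^{-1}(x)}\dim^\mu(y),\qquad
\ddim(x)=s\cdot\min_{y\in\pi^{-1}(x)}\ddim^\mu(y),
\]
and the lexicographically least coding of $x$ attains both minima. Moreover, \eqref{LM} holds for all codings of all points if and only if there are no exact overlaps.
\end{thm}

\begin{proof}
Words that give the same map have the same cost, so none is a proper prefix of another. Let $\cK$ contain the lexicographically least word for each map $f_w$. Replacing a factor by a smaller word with the same map makes a word or sequence smaller, and does not change its map or point. Hence $\cK$ is closed under factors. It also contains all prefixes of the least coding of any $x\in F$, which exists because $\pi^{-1}(x)$ is compact.

The set $\cK$ is decidable. Indeed, as in Lemma \ref{lem-val}, testing $f_w=f_{w'}$ in each $\Q_p$ with $p\mid m$ is a calculation with finitely many fixed rational matrices and vectors.

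We show that $\gamma(\cK)=0$. In case (c), the map of a word in $W_n$ prefixes a string of length less than $n+\ell_{\max}$. Only boundedly many such strings share their first $n$ symbols, so $N_n(\cK)$ is bounded.

For the other cases, suppose $\gamma(\cK)>0$. Since $e_m(\cK)=0$, the maximum in Theorem \ref{thm-gamma} is attained at some $d\ne m$. Thus
\[
e_d(\cK)-\gamma(\cK)=\log_m(m/d)\ge\log_mq.
\]
This gives $s\ge e_d(\cK)>\log_mq$, so (a) fails. Also, $F$ meets at least $|\cK\cap W_n|/N_n(\cK)$ cylinders of length $n$. Its upper box dimension is therefore at least $e_d(\cK)-\gamma(\cK)$, so (b) fails.

By Lemma \ref{lem-K} and \eqref{eq-rate}, the least coding satisfies \eqref{LM}. By Theorem \ref{thm-error}, no coding gives smaller values. If there are no exact overlaps, then $\cK=\Sigma_k^*$ and $\gamma=0$. Otherwise $\gamma\ge e_m>0$. Theorem \ref{thm-error} now gives the last assertion.
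\end{proof}

In case (c), the absence of exact overlaps means that $\tau_0,\dots,\tau_{k-1}$ is a uniquely decodable code. Porter's theorem is the case of a prefix code.

When $m$ is a prime power, the theorem covers all computable affine systems with algebraic slopes, except some with $s>1$ and box dimension $1$. We do not know whether the minimum formulas hold for those. For every other $m$, the constant in (a) and (b) is the best possible.

\begin{prop}\label{prop-sharp}
Suppose that $m$ is not a prime power, let $q$ be its least component, and let $\delta>0$. There is a computable affine system with integer slopes and $s<\log_mq+\delta$ in which some point $x$ has a unique coding $y$, and $\ddim(x)<s\cdot\ddim^\mu(y)$.
\end{prop}

\begin{proof}
Fix $\lambda\ge1$ and computable $\beta_0,\dots,\beta_{q^\lambda}\in\Z_q$ that are linearly independent over $\Q$, such as powers of the transcendental number $\sum_{j\ge1}q^{j!}$. On $\Z_q\times\Z_{m/q}$ take the maps
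\[
f_i(x)=m^\lambda x+(\beta_i,0)\quad(0\le i\le q^\lambda),\qquad f_\circ(x)=m^\lambda x+(0,1).
\]
Then $s=\lambda^{-1}\log_m(q^\lambda+2)<\log_mq+\delta$ for large $\lambda$. By linear independence, distinct words of equal length have translations with different first coordinates.

Build $y=w_1\circ^{r_1}w_2\circ^{r_2}\cdots$ in stages, and let $t_j$ be the length of the prefix ending with $w_j$. Take $w_j$ incompressible over $\{0,\dots,q^\lambda\}$, and at least $j$ times as long as everything before it. Take $r_j$ so large that the first coordinates of the translations of all words of length $t_j$ are distinct modulo $q^{\lambda(t_j+r_j)}$.

The second coordinate of $x=\pi(y)$ determines the positions of $\circ$ in any coding. The first coordinate then determines the first $t_j$ letters, for every $j$. So $y$ is the only coding of $x$. The prefixes of length $t_j$ show that $s\cdot\ddim^\mu(y)\ge\lambda^{-1}\log_m(q^\lambda+1)>\log_mq$. On the other hand, $x\uh n$ is determined by $x\bmod q^n$ and the endpoints of $O(\log n)$ runs of $\circ$. Hence $K(x\uh n)\le n\log q+O(\log^2n)$, and $\ddim(x)\le\log_mq$.
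\end{proof}

\section{Generating trees with infinitely many terminal nodes}\label{sec-infinite}

We now keep the prefix-free hypothesis of \cite{Por} and drop finiteness. Let $\{\tau_0,\tau_1,\dots\}\subseteq\Sigma_m^*$ be infinite, decidable and prefix-free, listed in length-lexicographic order. Its members are the terminal nodes of the tree $T$ of their prefixes. Put $\ell(i)=|\tau_i|$. A sequence $y\in\N^\infty$ codes the point $x=\tau_{y(0)}\tau_{y(1)}\cdots$.

Let $\underline R(y)$ and $\overline R(y)$ be the lower and upper limits of $K(y\uh j)/(\ell(y\uh j)\log m)$. These are the right sides of \eqref{LM} whenever $\sum_im^{-s\ell(i)}=1$ has a solution, and they are defined even when it has none.

\begin{thm}\label{thm-infinite}
Let $T$ be as above.
\begin{itemize}
\item[(i)] $\dim(x)=\underline R(y)$ for all $y$ if and only if $T$ has at most $2^{o(n)}$ terminal nodes of depth $n$.
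\item[(ii)] $\ddim(x)=\overline R(y)$ for all $y$ if and only if $T$ has at most $2^{o(n)}$ nodes of depth $n$.
\end{itemize}
\end{thm}

\begin{proof}
Put $n_j=\ell(y\uh j)$, and let $n_j\le n<n_{j+1}$. Parsing is computable, so $K(x\uh n_j)=K(y\uh j)+O(1)$ and $K(y\uh j)\le K(x\uh n)+O(1)$. In particular, $\dim(x)\le\underline R(y)$ and $\ddim(x)\ge\overline R(y)$.

Under the condition in (i), $K(\tau_i)=o(|\tau_i|)$. Hence $K(y\uh(j+1))\le K(x\uh n)+o(n_{j+1})$, and dividing by $n_{j+1}>n$ gives $\underline R(y)\le\dim(x)$. Under the condition in (ii), $K(\sigma)=o(|\sigma|)$ for $\sigma\in T$, because $T$ is computably enumerable. Hence $K(x\uh n)\le K(y\uh j)+o(n)$, and dividing by $n\ge n_j$ gives $\ddim(x)\le\overline R(y)$.

Suppose that the condition in (i) fails. Then for some rational $\delta>0$ and infinitely many $n$, there are at least $m^{2\delta n}$ terminal nodes of depth $n$. For each such $n$ we can compute a string $\sigma_n$ of length $\lfloor\delta n\rfloor$ that at least $m^{\delta n}$ of them extend. Choose $r$ so that the common length $\lambda$ of $\tau_0\tau_1\tau_0^r$ and $\tau_1\tau_0\tau_0^r$ satisfies $1/\lambda\le\delta\log m$. Fix a computable sequence of such $n$, each greater than $\lambda$ and than three times its predecessor.

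We build $x$ from the bits of a Martin-L\"of random sequence. Use one bit at a time to append one of the two strings of length $\lambda$, until the length first exceeds the next $n$ in our sequence. Then use $\lfloor n/\lambda\rfloor$ bits to append one of the first $2^{\lfloor n/\lambda\rfloor}$ terminal nodes of depth $n$ that extend $\sigma_n$, and repeat. Given $j$, the word $y\uh j$ determines the first $n_j/\lambda+o(n_j)$ bits, and it is determined by them and boundedly many more. So $\underline R(y)=1/(\lambda\log m)$. But the prefix of $x$ that ends with $\sigma_n$ has length $(1+\delta)n+O(1)$ and complexity at most $n/\lambda+o(n)$. Thus $\dim(x)\le\underline R(y)/(1+\delta)$.

Finally, suppose that the condition in (ii) fails. Then for some $\delta\in(0,1/2]$ and infinitely many $n$, there are at least $m^{2\delta n}$ nodes of depth $n$. These have at least $m^{\delta n}$ distinct prefixes of length $n-\lfloor\delta n\rfloor$. One such prefix $\sigma_n$ satisfies $K(\sigma_n)\ge\delta n\log m-O(1)$. The first terminal node of depth at least $n$ that extends $\sigma_n$ has complexity at most $K(\sigma_n)+O(\log n)$.

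Concatenate these terminal nodes along a sequence of $n$ so sparse that each is preceded by $o(n)$ symbols. Let $\zeta\ge\delta$ be the upper limit of $K(\sigma_n)/(n\log m)$ along this sequence. Then $\overline R(y)\le\zeta$, while the prefixes that end with $\sigma_n$ give $\ddim(x)\ge\zeta/(1-\delta)$.
\end{proof}

\begin{thebibliography}{NAV23}

\bibitem[BF20]{BF} J. Barral and D.-J. Feng. On multifractal formalism for self-similar measures with overlaps. arXiv:2002.02319, 2020.

\bibitem[Bha21]{Bha} S. Bhaskar. Thicket density. \emph{J. Symb. Log.} 86, 2021.

\bibitem[DH10]{DH} R. Downey and D. Hirschfeldt. \emph{Algorithmic Randomness and Complexity}. Springer, 2010.

\bibitem[Din26]{Din} E. Dinowitz. Point-to-set principles in dynamical systems. arXiv:2607.21976, 2026.

\bibitem[Fur08]{Fur} H. Furstenberg. Ergodic fractal measures and dimension conservation. \emph{Ergodic Theory Dynam. Systems} 28, 2008.

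\bibitem[Hoc14]{Hoc} M. Hochman. On self-similar sets with overlaps and inverse theorems for entropy. \emph{Ann. of Math.} 180, 2014.

\bibitem[HV23]{HV} K. G. Hare and T. V\'avra. Self-similar sets and self-similar measures in the $p$-adics. arXiv:2307.07375, 2023.

\bibitem[JR19]{JR} T. Jordan and A. Rapaport. Dimension of ergodic measures projected onto self-similar sets with overlaps. arXiv:1908.00271, 2019.

\bibitem[KK26]{KK} S. Kittle and C. Kogler. The exact overlaps conjecture for self-similar measures on the real line. arXiv:2610.10511, 2026.

\bibitem[LM08]{LM} J. H. Lutz and E. Mayordomo. Dimensions of points in self-similar fractals. \emph{SIAM J. Comput.} 38, 2008.

\bibitem[NAV23]{NAV} S. Nandakumar, Akhil S and P. Vishnoi. Effective continued fraction dimension versus effective Hausdorff dimension of reals. In \emph{Proc. MFCS}, 2023.

\bibitem[Ope26]{OAI} OpenAI. The entropy-rate dimension formula for self-similar measures on the line. Preprint, github.com/openai/math, 2026.

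\bibitem[Por24]{Por} C. P. Porter. Length functions and the dimension of points in self-similar fractal trees. arXiv:2403.04043, 2024.

\bibitem[Rap22]{Rap} A. Rapaport. Proof of the exact overlaps conjecture for systems with algebraic contractions. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 55, 2022.

\bibitem[Shm19]{Shm} P. Shmerkin. On Furstenberg's intersection conjecture, self-similar measures, and the $L^q$ norms of convolutions. \emph{Ann. of Math.} 189, 2019.

\bibitem[Sta16]{Sta} L. Staiger. Bounds on the Kolmogorov complexity function for infinite words. ECCC Report TR16-013, 2016.

\bibitem[SX26]{SX} K. Simon and J.-C. Xiao. Coding multiplicity in self-similar sets on the line. arXiv:2610.18392, 2026.

\end{thebibliography}

\end{document}
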